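# A Simpler Proof of the Generalization Guarantee for Anomaly Detection with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xiao and Fan [2024] bounds the probability that their detector for incomplete data, ImAD, places the expected anomaly score on the wrong side of its threshold. Its proof imports the covering theorem of Bartlett, Foster and Telgarsky, which rests on random sparsification and on a separately tuned cover for each layer. In this work, we replace that theorem by one deterministic operation: the pre-activations of every layer are rounded toward zero, in a singular basis, on a common grid. A scalar inequality then telescopes through the network and bounds both the rounding error and the number of possible outcomes. The resulting proof is self-contained apart from two textbook probability inequalities. It recovers the published constants and gives a better dependence on depth. We also show that the statement for abnormal data is false as printed, and we prove it in two corrected forms.

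## 1 Introduction

An anomaly detector for incomplete records must both fill in the missing entries and judge the result. ImAD [Xiao and Fan, 2024] trains an imputer and a projector jointly, and scores a record by the norm of its image. Its central guarantee, Theorem 3.3 of that paper, transfers a margin observed on the training data to the underlying distribution. The hidden width enters this guarantee only through weight norms and a logarithm.

An obvious proof strategy is to round every weight and count the rounded networks, but this pays for the number of parameters. The published proof avoids that cost by citing Bartlett et al. [2017], and its difficulty lies in that citation.

We show that rounding and counting is enough if one rounds the *values* computed by each layer instead of its weights. Our contributions are the following.

- We give an explicit rounding of a network whose error and description length obey a single telescoping inequality.
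- We derive the guarantee for ImAD with its original constants. The proof also lowers the explicit depth factor from $L^{3/2}$ to $L$, up to a logarithm.
- We refute the printed form of the abnormal-data statement. We prove that it holds unchanged for the root-mean-square score, and we find the optimal margin for the mean score.

## 2 Related Work

**Norm-based generalization bounds** The closest work is Bartlett et al. [2017]. They cover one layer by Maurey's sampling lemma [Pisier, 1981], following Zhang [2002], and then compose the covers. We keep their idea of describing each layer relative to an approximation of the preceding one. The short arguments of Neyshabur et al. [2018] and Golowich et al. [2018] do not give the theorem considered here, since they pay a power of the width and a product of Frobenius norms, respectively. Daniely and Granot [2019] and Shamir [2026] compress networks at random and track squared errors. Shamir also uses the principal directions of the input and a potential that telescopes across layers. His bound needs only Frobenius and spectral constraints, but decays like $n^{-1/4}$ in the sample size $n$.

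**Quantization and empirical processes** Quantizing orthonormal coefficients is a classical way to bound metric entropy [Donoho, 1996], and spectral bases were used to cover kernel classes by Williamson et al. [2001]. Our scalar inequality is modeled on oracle inequalities for thresholding [Donoho and Johnstone, 1994]. To pass from finite approximations to generalization, we use the standard dyadic argument of Dudley [1967] and symmetrization as in Koltchinskii [2001]. We write out both steps and claim no novelty for them.

## 3 Proposed Method

### 3.1 Problem Formulation and Our Motivation

The imputer $h_\psi$ and the projector $f_\theta$ have $L$ layers each. Their composition is
$$F(\mathbf x)=\sigma_{2L}(\mathbf W_{2L}\cdots\sigma_1(\mathbf W_1\mathbf x)\cdots)\in\mathbb R^d,$$
and the anomaly score is $s(\mathbf x)=\|F(\mathbf x)\|$. Missing entries of $\mathbf x$ are stored as zeros. For a matrix, $\|\cdot\|_\sigma$ is the spectral norm, $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows, and $\|\cdot\|_1$ is the sum of the absolute entries.

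**Assumption 3.1.** The networks satisfy the following conditions.

1. $\|\mathbf W_l\|_\sigma\le\alpha_l$ and $\|\mathbf W_l\|_{2,1}\le b_l$, where $(\alpha_l,b_l)$ equals $(\alpha_h,b_h)$ for $l\le L$ and $(\alpha_f,b_f)$ for $l>L$.
2. Each $\sigma_l$ is a fixed $\rho_l$-Lipschitz map with $\sigma_l(\mathbf 0)=\mathbf 0$, where $\rho_l=\rho$ for $l<2L$ and $\rho_{2L}=1$.
3. No weight matrix has more than $\bar d$ rows or columns.

These are the conditions under which Xiao and Fan [2024, Appendix E] work. In particular, $\sigma_l(\mathbf 0)=\mathbf 0$ is a hypothesis of their Lemma E.1, and their factor $\rho^{2L-1}$ counts $2L-1$ activations. If the output also passes through a $\rho$-Lipschitz activation, everything below holds with $\rho^{2L}$ instead.

For a data matrix $\mathbf X$ with rows $\mathbf x_1,\dots,\mathbf x_n$, let $F(\mathbf X)$ be the matrix with columns $F(\mathbf x_i)$. Put
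$$\kappa=\alpha_f^L\alpha_h^L,\qquad B=\sum_{l=1}^{2L}\frac{b_l}{\alpha_l},\qquad A=\rho^{2L-1}\kappa B\|\mathbf X\|_F,\qquad N=4L\bar d^2+1.$$

Our starting point is that a layer has small $\ell_1$ norm in the singular basis of its input. If $\mathbf H=\mathbf U\boldsymbol\Sigma\mathbf V^\top$ is a thin singular value decomposition (SVD), then the Cauchy–Schwarz inequality in each row gives
$$\|\mathbf W\mathbf H\mathbf V\|_1=\sum_{i}\sum_j|(\mathbf W\mathbf U)_{ij}|\,\Sigma_{jj}\le\|\mathbf W\|_{2,1}\|\mathbf H\|_F.\tag{1}$$

### 3.2 Rounding Framework

We first normalize the layers. Let $\Lambda_l=\prod_{i\le l}\rho_i\alpha_i$ and $\Lambda_0=1$. Replace $\mathbf W_l$ by $\mathbf W_l/\alpha_l$, and $\sigma_l$ by $\mathbf u\mapsto\sigma_l(\alpha_l\Lambda_{l-1}\mathbf u)/\Lambda_l$. This divides both $F$ and $A$ by $\Lambda_{2L}$. We may therefore construct the rounding in the case $\alpha_l=\rho_l=1$, where $A=\|\mathbf X\|_F\sum_l b_l$.

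On the sample, the network computes
$$\mathbf Z_0=\mathbf X^\top,\qquad \mathbf Y_l=\mathbf W_l\mathbf Z_{l-1},\qquad \mathbf Z_l=\sigma_l(\mathbf Y_l),$$
with activations applied to each column. Fix a grid size $\eta>0$, and let $[\,\cdot\,]$ round every entry toward zero to a multiple of $\eta$. Fix also one thin SVD for each matrix. Starting from $\mathbf H_0=\mathbf X^\top$, let $\mathbf V_l$ be the right singular factor of $\mathbf H_{l-1}$, and define
$$\mathbf Q_l=[\mathbf Y_l\mathbf V_l],\qquad \mathbf H_l=\sigma_l(\mathbf Q_l\mathbf V_l^\top).\tag{2}$$

Thus we round the *true* pre-activation in a basis supplied by the *rounded* previous layer. Given $\mathbf X$, the matrices $\mathbf Q_1,\dots,\mathbf Q_{2L}$ determine $\mathbf H_1,\dots,\mathbf H_{2L}$ one after another, with no knowledge of the weights.

### 3.3 Theoretical Guarantees for ImAD

The following deterministic result (proved in Appendix A) takes the place of the imported covering theorem.

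**Theorem 3.2.** *Under Assumption 3.1:*

*(a) In the normalized case, the rounding (2) satisfies*
$$\|F(\mathbf X)-\mathbf H_{2L}\|_F^2+\eta\sum_{l=1}^{2L}\|\mathbf Q_l\|_1\le2\eta A.$$

*(b) For each $\mathbf X$ and $k>0$, there is a set of at most $N^k$ matrices that contains, for every $F$, a matrix within Frobenius distance $2A/\sqrt k$ of $F(\mathbf X)$.*

We turn to the main theorem. Let $\mathcal D$ and $\tilde{\mathcal D}$ be the distributions of incomplete normal and pseudo-abnormal data. Let $\mathbf X$ and $\tilde{\mathbf X}$ each consist of $n$ independent draws from the respective distribution. The threshold is $r_1$ and the fixed outer radius is $r_2$, with $0<r_1<r_2$. The trained network and $r_1$ may depend on the data. Define
$$\Delta=r_1^2-\frac1n\sum_{i=1}^n s(\mathbf x_i)^2,\qquad \bar\varepsilon^2=\frac1n\sum_{i=1}^n|r_2^2-s(\tilde{\mathbf x}_i)^2|,\qquad\tilde\Delta=r_2^2-r_1^2-\bar\varepsilon^2.$$

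**Theorem 3.3.** *Suppose the trained network belongs to a fixed class whose members satisfy Assumption 3.1, have $s^2\le\gamma$ on the support of $\mathcal D$, have $|r_2^2-s^2|\le\tilde\gamma$ on the support of $\tilde{\mathcal D}$, and have $\|F\|_\infty\le\vartheta$ on both. Set*
$$\zeta=\Big(1+L\big(\tfrac{b_f}{\alpha_f}\big)^{2/3}+L\big(\tfrac{b_h}{\alpha_h}\big)^{2/3}\Big)^{3/2},\qquad R=\rho^{2L-1}\vartheta\kappa\zeta\|\mathbf X\|_F\sqrt{d\ln(2\bar d^2)},$$
$$\delta=2\exp\Big(-\frac{2n}{9\gamma^2}\Big(\Delta-\frac{8\gamma+48R\ln n}{n}\Big)_+^2\Big).$$
*Define $\tilde R$ and $\tilde\delta$ in the same way from $\tilde{\mathbf X}$, $\tilde\gamma$ and $\tilde\Delta$. Then, for every $p\in(0,1)$:*

*(a) $\mathbb P\big[\mathbb E_{\mathcal D}[s]>r_1\text{ and }\delta\le p\big]\le p$.*

*(b) $\mathbb P\big[(\mathbb E_{\tilde{\mathcal D}}[s^2])^{1/2}<r_1\text{ and }\tilde\delta\le p\big]\le p$.*

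*(c) If $\tilde\Delta$ is replaced by $r_2^2-r_1r_2-\bar\varepsilon^2$, then $\mathbb P\big[\mathbb E_{\tilde{\mathcal D}}[s]<r_1\text{ and }\tilde\delta\le p\big]\le p$.*

Part (a) is Theorem 3.3(a) of Xiao and Fan. They write it as $\mathbb P[\mathbb E_{\mathcal D}[s]>r_1]\le\delta$; since $\delta$ depends on the sample, the level $p$ is needed to give this a precise meaning. The positive part is implicit in their equation (26), which can be solved for $\delta$ only when the bracket is nonnegative.

Part (b) is their inequality (37). They go on to infer $\mathbb E_{\tilde{\mathcal D}}[s]\ge r_1$ from $\mathbb E_{\tilde{\mathcal D}}[s^2]\ge r_1^2$, which uses Jensen's inequality in the wrong direction. The next result (proved in Appendix C) shows that their conclusion itself fails, and that the margin in (c) is optimal.

**Proposition 3.4.** *Fix $0<r_1<r_2$ and $\tau>r_2^2-r_1r_2$, and use the margin $\tilde\Delta=\tau-\bar\varepsilon^2$. There is an instance satisfying the hypotheses of Theorem 3.3 in which $\mathbb E_{\tilde{\mathcal D}}[s]<r_1$ for every sample, while $\tilde\delta\to0$ almost surely as $n\to\infty$. This applies in particular to the printed value $\tau=r_2^2-r_1^2$.*

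## 4 Comparison with the Existing Proof

Table 1 compares the network-specific parts of the two arguments.

Table 1: Steps needed to approximate all networks by a small finite set.

| Task | Proof through Bartlett et al. [2017] | This proof |
|---|---|---|
| Approximate one layer | Maurey's lemma, then a matrix covering lemma | Round toward zero |
| Combine the layers | Nested covers, with separate recursions for radius and size | Sum one inequality |
| Choose the accuracy | Optimize $2L$ radii | One grid size |
| Resulting norm factor | $\big(\sum_l(b_l/\alpha_l)^{2/3}\big)^{3/2}$ | $\sum_l b_l/\alpha_l$ |

The exponent $2/3$ in the earlier bound comes from adding layer errors by the triangle inequality and then balancing them. Our errors add in squares, so no balancing is needed. As a by-product, Theorem 3.3 remains true with $48R\ln n$ replaced by $4\vartheta\sqrt d\,A\,(2+7\sqrt{\ln N}\ln n)$, and likewise for $\tilde R$; see (6) and (7).

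## 5 Conclusion

We derived the generalization guarantee for ImAD from one rounding rule and one telescoping inequality, and we corrected its abnormal-data part. A limitation is that the factor $\ln n$ remains, because the rounding is used at about $\log_4 n$ resolutions.

## A Proof for Theorem 3.2

*Proof.* (a) For all real $y$ and $c$,
$$(y-[y])^2+\eta|[y]|\le(y-c)^2+2\eta|c|.\tag{3}$$
To see this, let $u=\min(|y|,\eta)$. Then $|y-[y]|\le u$, $\eta|[y]|=u|[y]|$, and $|y-[y]|+|[y]|=|y|$. Hence the left side of (3) is at most
$$u|y|\le2u|y|-u^2\le\big(2u|y-c|-u^2\big)+2u|c|\le(y-c)^2+2\eta|c|.$$

Neither a normalized layer nor rounding toward zero increases the Frobenius norm. So $\|\mathbf H_l\|_F\le\|\mathbf Q_l\|_F\le\|\mathbf Y_l\|_F\le\|\mathbf X\|_F$ for $l\ge1$, and also $\|\mathbf H_0\|_F=\|\mathbf X\|_F$. By (1), the matrix $\mathbf C_l=\mathbf W_l\mathbf H_{l-1}\mathbf V_l$ satisfies $\|\mathbf C_l\|_1\le b_l\|\mathbf X\|_F$. Summing (3) over corresponding entries of $\mathbf Y_l\mathbf V_l$ and $\mathbf C_l$ gives
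$$\|\mathbf Y_l\mathbf V_l-\mathbf Q_l\|_F^2+\eta\|\mathbf Q_l\|_1\le\|\mathbf Y_l\mathbf V_l-\mathbf C_l\|_F^2+2\eta b_l\|\mathbf X\|_F.$$

Add $\|\mathbf Y_l-\mathbf Y_l\mathbf V_l\mathbf V_l^\top\|_F^2$ to both sides. Since $\mathbf V_l$ has orthonormal columns and $\mathbf C_l\mathbf V_l^\top=\mathbf W_l\mathbf H_{l-1}$, Pythagoras' theorem yields
$$\|\mathbf Y_l-\mathbf Q_l\mathbf V_l^\top\|_F^2+\eta\|\mathbf Q_l\|_1\le\|\mathbf W_l(\mathbf Z_{l-1}-\mathbf H_{l-1})\|_F^2+2\eta b_l\|\mathbf X\|_F.$$
Both $\sigma_l$ and $\mathbf W_l$ are 1-Lipschitz, so
$$\|\mathbf Z_l-\mathbf H_l\|_F^2+\eta\|\mathbf Q_l\|_1\le\|\mathbf Z_{l-1}-\mathbf H_{l-1}\|_F^2+2\eta b_l\|\mathbf X\|_F.\tag{4}$$
Summing (4) over $l$ proves (a), because $\mathbf Z_0=\mathbf H_0$.

(b) If $A=0$, then every $F(\mathbf X)$ is zero. Otherwise, normalize and take $\eta=2A/k$. By (a), $\mathbf H_{2L}$ is within $2A/\sqrt k$ of $F(\mathbf X)$. It is determined by the integer vector $(\mathbf Q_1,\dots,\mathbf Q_{2L})/\eta$, which has at most $2L\bar d^2$ coordinates and, again by (a), $\ell_1$ norm at most $k$. Such a vector is a sum of $\lfloor k\rfloor$ terms, each zero or a signed coordinate vector. There are therefore at most $N^k$ possibilities. □

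## B Proof for Theorem 3.3

Let $\boldsymbol\xi$ be uniform on $\{-1,1\}^n$. We use two standard facts.

- **Finite maxima** [Massart, 2000]. If $\mathcal U\subset\mathbb R^n$ is a finite set of vectors of norm at most $r$, then $\mathbb E\max_{\mathbf u\in\mathcal U}\langle\boldsymbol\xi,\mathbf u\rangle\le r\sqrt{2\ln|\mathcal U|}$.
- **Bounded differences** [McDiarmid, 1989]. If a function $\Phi$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\Phi\le\mathbb E\Phi+c\sqrt{n\ln(1/p)/2}$ with probability at least $1-p$.

*Proof.* We treat all parts together with the loss
$$\ell(\mathbf z)=\big|a-\min(\|\mathbf z\|^2,d\vartheta^2)\big|.$$
For (a), take $a=0$. For (b) and (c), take $a=r_2^2$ and drop the tildes. The loss is $2\vartheta\sqrt d$-Lipschitz on all of $\mathbb R^d$. On the support of the data, $\ell(F(\mathbf x))=|a-s(\mathbf x)^2|\in[0,\gamma]$.

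Write $K=2\vartheta\sqrt d\,A$ and $\mathbf v_F=(\ell(F(\mathbf x_i)))_{i\le n}$, and define
$$G=\sup_F\sum_{i=1}^n\big(\mathbb E_{\mathcal D}[\ell(F)]-\ell(F(\mathbf x_i))\big),\qquad T=\mathbb E_{\boldsymbol\xi}\sup_F\langle\boldsymbol\xi,\mathbf v_F\rangle.\tag{5}$$
The suprema run over the fixed class. They are measurable because networks are continuous in their weights.

**Bounding $T$.** Fix $\mathbf X$. For $j\ge1$, approximate $F(\mathbf X)$ by Theorem 3.2(b) with $k=4^{j+1}$, and apply $\ell$ to the columns of the approximation to obtain $\mathbf v_F^j$. Let every entry of $\mathbf v_F^0$ equal $\ell(\mathbf 0)$. Then
$$\|\mathbf v_F-\mathbf v_F^j\|\le K2^{-j}\qquad(j\ge0).$$
For $j=0$, this uses $\|F(\mathbf X)\|_F\le A$, which follows from $\|\mathbf W_1\|_\sigma\le\|\mathbf W_1\|_{2,1}\le b_1$. With $J=\lfloor\log_4n\rfloor$, decompose
$$\mathbf v_F=\mathbf v_F^0+\sum_{j=1}^J(\mathbf v_F^j-\mathbf v_F^{j-1})+(\mathbf v_F-\mathbf v_F^J).$$

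The first term does not depend on $F$ and contributes zero to $T$. The $j$-th difference has norm at most $3K2^{-j}$ and takes at most $N^{5\cdot4^j}$ values, so it contributes at most $3K\sqrt{10\ln N}$. The last term contributes at most $\sqrt n\,K2^{-J}\le2K$. Since $3\sqrt{10}/\ln4<7$,
$$T\le K\big(2+7\sqrt{\ln N}\,\ln n\big).\tag{6}$$

**Bounding $G$.** Let $(\mathbf x_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(\mathbf x_i,\mathbf x_i')$ give
$$\mathbb EG\le\mathbb E\sup_F\sum_{i=1}^n\xi_i\big(\ell(F(\mathbf x_i'))-\ell(F(\mathbf x_i))\big)\le2\,\mathbb ET.$$
Changing one sample moves each of $G$ and $T$ by at most $\gamma$, and hence moves $G-2T$ by at most $3\gamma$. Thus, with probability at least $1-p$,
$$G\le2T+3\gamma\sqrt{n\ln(1/p)/2}.\tag{7}$$

**Recovering the published constants.** Suppose $n\ge9$, and put $\lambda=\sqrt{L\ln(2\bar d^2)}\,\ln n$, so that $\lambda>1.8$. Since $N\le(5\bar d^2)^L\le(2\bar d^2)^{7L/3}$, inequality (6) gives
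$$T\le K(2+10.7\lambda)\le12K\lambda.$$
Moreover, $\sqrt L\,B=L^{3/2}(b_f/\alpha_f+b_h/\alpha_h)\le\zeta$, because $x^{3/2}+y^{3/2}\le(x+y)^{3/2}$ for $x,y\ge0$. Therefore $2T\le48R\ln n$. If instead $n\le8$, then $G\le8\gamma$ trivially. In both cases, on the event (7),
$$\frac Gn\le\frac{8\gamma+48R\ln n}{n}+3\gamma\sqrt{\frac{\ln(1/p)}{2n}}.\tag{8}$$

**Concluding.** If $\delta\le p$, the definition of $\delta$ shows that the right side of (8) is at most $\Delta$. Hence, outside an event of probability at most $p$, the condition $\delta\le p$ implies
$$\mathbb E_{\mathcal D}|a-s^2|\le\frac1n\sum_{i=1}^n|a-s(\mathbf x_i)^2|+\Delta.$$

- In (a), the right side is $r_1^2$. So $\mathbb E[s]\le(\mathbb E[s^2])^{1/2}\le r_1$.
- In (b), it is $r_2^2-r_1^2$. Since $r_2^2-s^2\le|r_2^2-s^2|$, we get $\mathbb E[s^2]\ge r_1^2$.
- In (c), it is $r_2(r_2-r_1)$. Since $r_2(r_2-s)\le|r_2^2-s^2|$, we get $\mathbb E[s]\ge r_1$. □

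## C Proof for Proposition 3.4

*Proof.* Take $L=d=\bar d=1$, identity activations, and all weights and norm bounds of $F$ equal to 1. Then $s(x)=|x|$. Choose $q\in(0,r_1/r_2)$ close enough to $r_1/r_2$ that $(1-q)r_2^2<\tau$.

Let a pseudo-abnormal record equal $\pm r_2$ before masking, and let it be observed with probability $q$. ImAD produces such records from its latent shell $r_1\le|z|\le r_2$ when its generator multiplies by $r_2/r_1$ and clips to $[-r_2,r_2]$. The hypotheses hold with $\vartheta=r_2$, $\gamma=\tilde\gamma=r_2^2$, and any normal-data distribution supported on $[-r_1,r_1]$.

Under $\tilde{\mathcal D}$, the score is $r_2$ with probability $q$ and zero otherwise. Thus $\mathbb E_{\tilde{\mathcal D}}[s]=qr_2<r_1$. On the other hand, $\tilde R=O(\sqrt n)$, and the strong law of large numbers gives $\tilde\Delta\to\tau-(1-q)r_2^2>0$. Hence $\tilde\delta\to0$ almost surely. □
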